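# Constrained Expected Improvement Needs a Feasibility Margin to Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained expected improvement (CEI) multiplies expected improvement by the probability that a black-box constraint $c\le 0$ holds. It has been reported to converge at a polynomial rate whenever the objective and the constraint lie in reproducing kernel Hilbert spaces (RKHSs). We show that it need not converge at all, and we determine exactly how much the constraint must be tightened to restore convergence.

First, for squared exponential and Matérn kernels ($\nu>1$), we construct problems that satisfy a standard constraint qualification and on which CEI never evaluates a feasible point after its initial design. Second, suppose that the probability is computed for the event $c\le-\lambda_t$, where $\lambda_t\downarrow0$. For a Matérn constraint kernel in dimension $d\ge2$, CEI converges on every problem satisfying the qualification **if and only if** $\limsup_t t^{\nu_c/(d-1)}\lambda_t=\infty$. Third, a tuning-free choice of $\lambda_t$ has simple regret $\mathcal O(t^{-\nu_f/d}+t^{-\nu_c/(d-1)})$, which is minimax optimal.

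## 1 Introduction

Bayesian optimization (BO) minimizes an expensive function by fitting a Gaussian process (GP) to past evaluations and maximizing an acquisition function to choose the next one. In constrained BO the constraint is also a black box, and the problem is

$$\underset{x\in C}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)\le0. \tag{1}$$

We consider one constraint, noise-free evaluations, and $C=[0,1]^d$ with $d\ge2$.

The standard acquisition function for (1) is constrained expected improvement (CEI), the product of expected improvement (EI) and the probability of feasibility (Schonlau et al., 1998; Gardner et al., 2014; Gelbart et al., 2014). Its output is the best feasible point evaluated. Methods based on confidence bounds or penalties have guarantees that measure constraint violation cumulatively or approximately (Lu and Paulson, 2022; Zhou and Ji, 2022; Xu et al., 2023; Jing et al., 2026).

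Without constraints, EI with a fixed kernel converges for every objective in the RKHS (Vazquez and Bect, 2010; Bull, 2011). Its classical failures involve estimated hyperparameters (Bull, 2011) or an objective outside the RKHS (Yarotsky, 2013). Wang et al. (2025) state that convergence carries over to CEI, with rates $\tilde{\mathcal O}(t^{-1/2})$ for the squared exponential (SE) kernel and $\tilde{\mathcal O}(t^{-\nu/(2\nu+d)})$ for Matérn kernels. Later work cites this as established (Jing et al., 2026). Their proofs use the inequality $f(x_t)\ge f_t^+$, where $f_t^+$ is the best feasible value. This inequality can fail when $x_t$ is infeasible.

Some condition on the constraint is clearly needed, because an algorithm cannot be expected to hit an isolated feasible point. The real questions are whether the usual conditions of nonlinear programming suffice and, if they do not, what does. We answer both.

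- **They do not suffice.** CEI can sample infeasible points forever on a regular problem, with a convex feasible set if $d\ge3$. This happens with high probability under a random initial design, for RKHS and GP objectives alike (Theorem 3.2). It can also happen when the feasible set is a smooth region in the interior of $C$ (Theorem 3.3).
- **A margin suffices, and its threshold is exact.** A vanishing margin $\lambda_t$ makes CEI converge on all regular problems if and only if $t^{\nu_c/(d-1)}\lambda_t$ is unbounded (Theorem 3.6).
- **The repaired algorithm is optimal.** Halving the margin whenever it exceeds the acquisition value attains the minimax rate from every initial design containing a feasible point (Theorem 3.7).

Tightening a constraint is an old device. Our halving rule is modeled on the $\varepsilon$-procedures of feasible-direction methods (Polak, 1971). Our counterexamples resemble those for derivative-free methods whose interpolation points collapse onto a subspace (Scheinberg and Toint, 2010).

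Section 2 defines the models and the algorithm. Section 3 states the results and sketches their proofs, and Section 4 concludes. Complete proofs are in the appendices.

## 2 Background

### 2.1 Gaussian process models for $f$ and $c$

The functions $f$ and $c$ are modeled by independent centered GPs with kernels $k_f$ and $k_c$. Each kernel is isotropic, has unit variance and a fixed length scale, and is either SE or Matérn. The smoothness parameters satisfy $\nu_f,\nu_c>1$, with $\nu=\infty$ for SE. The RKHSs on $C$ are $H_f$ and $H_c$.

After evaluations at $x_1,\dots,x_t$, the posterior of $c$ has mean and variance

$$\mu_t^c(x)=\mathbf k_t(x)^\top\mathbf K_t^{-1}\mathbf c_{1:t},\qquad \sigma_t^c(x)^2=1-\mathbf k_t(x)^\top\mathbf K_t^{-1}\mathbf k_t(x).$$

Here $\mathbf k_t(x)=[k_c(x_i,x)]_i$, $\mathbf K_t=[k_c(x_i,x_j)]_{ij}$ and $\mathbf c_{1:t}=[c(x_i)]_i$. We define $\mu_t^f$ and $\sigma_t^f$ in the same way. The coordinates of $x$ are $x^{(1)},\dots,x^{(d)}$, and we call $x^{(d)}$ its *height*.

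### 2.2 Constrained expected improvement with a margin

Let $f_t^+=\min\{f(x_i):i\le t,\ c(x_i)\le0\}$. Let $N$ be a standard normal variable with distribution function $\Phi$ and density $\phi$. For a margin $\lambda\ge0$, set

$$EI_t(x)=\mathbb E\big(f_t^+-\mu_t^f(x)+\sigma_t^f(x)N\big)_+,\qquad P_t(x;\lambda)=\Phi\Big(-\frac{\mu_t^c(x)+\lambda}{\sigma_t^c(x)}\Big),$$

$$\alpha_t(x;\lambda)=P_t(x;\lambda)\,EI_t(x),\qquad A_t(\lambda)=\max_{x\in C}\alpha_t(x;\lambda).$$

At sampled points, $P_t=\mathbf 1\{c\le-\lambda\}$. One of the two factors tends to zero at each sampled point. Hence $\alpha_t$ is continuous and vanishes exactly at the sampled points, so no point is sampled twice.

**Algorithm 1 (CEI with a margin).**

1. Evaluate $f$ and $c$ on an initial design $x_1,\dots,x_{T_0}$ that contains a feasible point.
2. For $t=T_0,T_0+1,\dots$, choose $\lambda_t\ge0$ and $x_{t+1}\in\arg\max_{x\in C}\alpha_t(x;\lambda_t)$. Evaluate $f$ and $c$ at $x_{t+1}$.

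Ties are broken by any fixed measurable function of the data. *Standard CEI* is the case $\lambda_t\equiv0$. The margin enters only $P_t$, so the incumbent is always judged by the original constraint.

## 3 Convergence of CEI

Let $f^*$ be the optimal value of (1). As in Wang et al. (2025), the simple regret is $r_t=f_t^+-f^*$.

**Definition 3.1.** A constraint $c$ is *regular* if, for each $x\in C$ with $c(x)=0$, some $y\in C$ satisfies $\nabla c(x)\cdot(y-x)<0$. It is *$\rho$-regular* if, for each $x\in C$ with $|c(x)|\le\rho$, some $y\in C$ satisfies $\nabla c(x)\cdot(y-x)\le-\rho$. The class $\mathcal R(B,\rho)$ consists of the feasible problems with $\|f\|_{H_f},\|c\|_{H_c}\le B$ and $\rho$-regular $c$.

Regularity is the Mangasarian–Fromovitz constraint qualification for (1). For a feasible convex constraint it is Slater's condition. By compactness, a regular constraint is $\rho$-regular for some $\rho>0$. In particular, regularity survives small $C^1$ perturbations.

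### 3.1 Nonconvergence without a margin

**Technical challenges.** On a regular problem, strictly feasible points lie arbitrarily close to every zero of $c$. A counterexample must keep the global maximizer of $\alpha_t$ away from all of them at every step, along a trajectory that cannot be computed explicitly.

Let $F=\{x\in C:x^{(d)}=0\}$ be the bottom facet of $C$.

**Theorem 3.2.** *Let $x_1$ be the center of $F$. Let $f$ be either a function in $H_f$ with $\partial_1f(x_1)\neq0$, or a sample from $GP(0,k_f)$. For every $\delta\in(0,1)$ there are $\Delta>0$ and $n_0$ with the following property.*

*For every $T_0\ge n_0$ there is a deterministic, analytic, regular $c\in H_c$ with $c(x_1)=0$ such that standard CEI, started from $x_1$ and $T_0-1$ independent uniform points, satisfies*

$$\mathbb P\big\{c(x_t)>0\text{ and }r_t\ge\Delta\text{ for all }t\ge2\big\}\ge1-\delta.$$

*If $d\ge3$, the feasible set is convex.*

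Thus Theorems 3.3, 3.7, 3.10 and 3.11 and Corollary 3.6 of Wang et al. (2025) do not hold, even with regularity added as a hypothesis.

**Sketch of proof for Theorem 3.2.** The feasible set is a thin layer that touches $F$. The initial data suggest that $c$ increases steeply away from $F$, so projecting any competitive candidate onto $F$ increases its acquisition value. Samples on $F$ never correct this belief. Meanwhile, the points where the layer touches $F$ keep the acquisition value bounded below, so CEI never turns to exploration. A random choice of these points ensures that it never hits one.

The next theorem shows that the failure does not depend on the boundary of $C$.

**Theorem 3.3.** *Let $\nu_f,\nu_c>2$. For every sufficiently large even $n$, take as initial design the centers of the $n^d$ congruent subcubes of $C$. There are $f\in H_f$ and $c\in H_c$ such that:*

1. *the feasible set lies in the interior of $C$ and meets the design, and $\nabla c\ne0$ wherever $c=0$;*
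2. *under standard CEI, $c(x_t)>0$ for all $t>T_0$, and $r_t=r_{T_0}>0$.*

**Sketch of proof for Theorem 3.3.** The initial posterior mean of $c$ has a local minimum with value zero at the center of $C$. The true constraint agrees with this mean on a hyperplane through the center, but has a nonzero normal derivative there. CEI stays in the hyperplane, so every observation confirms its model.

**Remark 3.4 (Tolerances and back-offs).** Wang et al. (2025) suggest relaxing both $P_t$ and the incumbent test by a tolerance $\tau$. For Matérn kernels, the proof of Theorem 3.2 applies to this variant with constraint $c+\tau$. In Step 2 one requires $\|(I-\Pi_{T_0})(Mw+\tau)\|\le1$.

A back-off proportional to $\sigma_t^c$, as used in chance constraints (Paulson and Lu, 2021), only shifts the argument of $\Phi$ by a constant. The proof applies to that variant as well.

**Remark 3.5 (Infeasible initial samples).** When no feasible point is known, Gelbart et al. (2014) maximize $P_t$ alone until one is found. This search can also run forever, on a regular problem with a convex feasible set, for every $d\ge2$. To see this, omit $x_1$ and Step 1 from the proof of Theorem 3.2. Then replace $EI_t$ by $1$ and take $G_\theta(x)=|\pi x-\theta e_1|^2$, where $\pi$ is the projection onto $F$.

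### 3.2 The exact margin threshold

**Theorem 3.6.** *Let $k_c$ be a Matérn kernel, and let $(\lambda_t)_{t\ge1}$ be a nonincreasing sequence with limit $0$. The following statements about Algorithm 1 are equivalent.*

1. *$r_t\to0$ for every $f\in H_f$, every regular $c\in H_c$, and every initial design containing a feasible point.*
2. *For all $B$, $\rho$ and $T_0$, $r_t\to0$ uniformly over $\mathcal R(B,\rho)$ and over such designs of size $T_0$.*
3. $\displaystyle\limsup_{t\to\infty}\ t^{\nu_c/(d-1)}\lambda_t=\infty.$

**Sketch of proof for Theorem 3.6.** While the regret stays large, an infeasible query must have $\sigma_t^c\gtrsim c+\lambda_t$. Such queries concentrate near the hypersurface $\{c=0\}$, where there is room for only $\mathcal O(\lambda_t^{-(d-1)/\nu_c})$ of them. Under statement 3 this number is $o(t)$ along a subsequence.

Conversely, $t$ samples leave a posterior standard deviation of order $t^{-\nu_c/(d-1)}$ on most of $F$. A margin of at most this order changes $P_t$ there by a bounded factor, so the confinement to $F$ persists.

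### 3.3 Optimal rates with an adaptive margin

The *halving rule* starts from $\lambda=1$. At step $t$, it replaces $\lambda$ by $\lambda/2$ as long as $A_t(\lambda)<\lambda$, and then sets $\lambda_t=\lambda$. This loop terminates because $\alpha_t(x;\lambda)\to\alpha_t(x;0)>0$ at any unsampled $x$. The rule uses no knowledge of $B$, $\rho$ or the evaluation budget.

**Theorem 3.7.** *Run Algorithm 1 with the halving rule.*

*(a) For all $f\in H_f$ and $c\in H_c$, we have $\lim_t f_t^+\le\inf\{f(x):c(x)<0\}$.*

*(b) On $\mathcal R(B,\rho)$, for all $n\ge1$,*

$$r_{T_0+n}\le K\big(n^{-\nu_f/d}+n^{-\nu_c/(d-1)}\big).$$

*The constant $K$ depends only on $B$, $\rho$, $d$ and the kernels. For an SE kernel, any finite value of $\nu$ may be used, with $K$ depending on that value.*

*(c) Let both kernels be Matérn, let $B>0$, and let $\rho$ be sufficiently small. Every algorithm using $t$ evaluations, even if it is randomized and given a feasible point, has*

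$$\sup_{\mathcal R(B,\rho)}\mathbb E\,r_t\ge K^{-1}\big(t^{-\nu_f/d}+t^{-\nu_c/(d-1)}\big).$$

**Sketch of proof for Theorem 3.7.** When the margin $\lambda$ is halved, the regret is $\mathcal O(\lambda)$. Before that, each query has large objective variance, or contracts the regret by a fixed factor, or is infeasible with large constraint variance. We count the three kinds separately. The lower bound hides a bump either in the objective or along the constraint boundary.

**Remark 3.8 (The cost of the constraint).** When $\nu_f=\nu_c=\nu$, the rate is $t^{-\nu/d}$. This is the unconstrained minimax rate of Bull (2011), and it is faster than the rate stated by Wang et al. (2025). The constraint slows the optimal rate exactly when $\nu_c<(1-1/d)\nu_f$.

## 4 Conclusions

Weighting EI by the probability of feasibility does not preserve its convergence guarantee, even on regular problems with correctly specified RKHSs. A margin restores the guarantee exactly when it is not $\mathcal O(t^{-\nu_c/(d-1)})$, and an adaptive margin gives the optimal rate.

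Our analysis assumes fixed hyperparameters, exact arithmetic and exact maximization of the acquisition function. The constraints in the counterexamples are specially constructed and depend on the initial design or its size. We do not claim that they are typical.

## References

- A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.
- R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 2013.
- T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.
- J. Gardner, M. Kusner, Z. Xu, K. Weinberger, J. Cunningham. Bayesian optimization with inequality constraints. *ICML*, 2014.
- M. Gelbart, J. Snoek, R. Adams. Bayesian optimization with unknown constraints. *UAI*, 2014.
- S. Iwazaki. Gaussian process upper confidence bound achieves nearly-optimal regret in noise-free Gaussian process bandits. Preprint, 2025.
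- J. Jing, Z. Fan, S. H. Ng, Q. Hu. Local constrained Bayesian optimization. arXiv:2603.07965, 2026.
- C. Lu, J. Paulson. No-regret Bayesian optimization with unknown equality and inequality constraints using exact penalty functions. *IFAC-PapersOnLine*, 2022.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- J. Paulson, C. Lu. COBALT: Constrained Bayesian optimization of computationally expensive grey-box models exploiting derivative information. arXiv:2105.04114, 2021.
- E. Polak. *Computational Methods in Optimization*. Academic Press, 1971.
- K. Scheinberg, Ph. Toint. Self-correcting geometry in model-based algorithms for derivative-free unconstrained optimization. *SIAM J. Optim.*, 2010.
- M. Schonlau, W. Welch, D. Jones. Global versus local search in constrained optimization of computer models. *IMS Lecture Notes*, 1998.
- S. Vakili, K. Khezeli, V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
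- E. Vazquez, J. Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Statist. Plann. Inference*, 2010.
- H. Wang, J. Wang, N.-Y. Chiang, Z. Dai, S. H. Ng, C. G. Petra. Convergence rates of constrained expected improvement. arXiv:2505.11323, 2025.
- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
- T. Wenzel, G. Santin, B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms. arXiv:2105.07411, 2021.
- W. Xu, Y. Jiang, B. Svetozarevic, C. Jones. Constrained efficient global optimization of expensive black-box functions. *ICML*, 2023.
- D. Yarotsky. Examples of inconsistency in optimization by expected improvement. *J. Global Optim.*, 2013.
- X. Zhou, B. Ji. On kernelized multi-armed bandits with constraints. *NeurIPS*, 2022.

## A Background information and preliminary results

The letter $K$ denotes constants that may change from line to line. They never depend on $t$.

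Let $k$ be either kernel and $H$ its RKHS. Let $\Pi_t$ be the orthogonal projection onto the span of $k(\cdot,x_1),\dots,k(\cdot,x_t)$. We use four standard facts; see Wendland (2005) for the underlying theory.

**(F1)** The posterior mean computed from values of $g\in H$ is $\Pi_tg$. The function $\sigma_t(x)=\|(I-\Pi_t)k(\cdot,x)\|\le1$ vanishes only at sampled points, and
$$|g-\Pi_tg|\le\|(I-\Pi_t)g\|\,\sigma_t.$$
As the fill distance of the samples tends to zero, $\sigma_t\to0$ uniformly and $\Pi_tg\to g$ in $H$.

**(F2)** The Matérn RKHS is the Sobolev space $W^{\nu+d/2,2}(C)$, with an equivalent norm. The SE RKHS embeds continuously in all these spaces. Hence the unit ball of $H$ is bounded in $C^{1,\gamma}$ for some $\gamma>0$. We fix $L$ so that its elements and all $\sigma_t$ are $L$-Lipschitz, for both kernels. If $\nu>2$, then $x\mapsto k(\cdot,x)$ is $C^2$, so the unit ball and all $\sigma_t^2$ are bounded in $C^2$.

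**(F3)** Let $\omega(x)=\exp(-|x-x_\circ|^2/2l^2)$, where $x_\circ$ is the center of $C$ and $l$ is the length scale of $k_c$. Then $p\omega\in H_c$ for every polynomial $p$. For SE, this follows by expanding the last factor of $k_c(x,y)=\omega(x)\omega(y)e^{(x-x_\circ)\cdot(y-x_\circ)/l^2}$.

**(F4)** Fix a smooth function $b:\mathbb R^d\to[0,1]$, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. Put $b_{y,h}(x)=b((x-y)/h)$. For a Matérn kernel and $h\le1$, scaling gives $\|b_{y,h}\|\le Kh^{-\nu}$. By (F1), $\sigma_t(y)\ge h^\nu/K$ if no sample is within distance $h$ of $y$.

Write $I_t=(f_t^+-f)_+$. The next lemma adapts Bull (2011, Lemma 8) and the lower bound on $P_t$ in Wang et al. (2025).

**Lemma A.1.** *If $\|f\|\le B$, then*
$$\Phi(-B)I_t\le EI_t\le I_t+(B+1)\sigma_t^f.$$
*If also $\|c\|\le B$ and $c(y)\le-\lambda$, then $A_t(\lambda)\ge\Phi(-B)^2\,(f_t^+-f(y))$.*

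*Proof.* By (F1), $|f-\mu_t^f|\le B\sigma_t^f$, which gives the upper bound. Restricting the expectation to $\{N\ge B\}$ gives the lower bound. Finally, $\mu_t^c(y)+\lambda\le B\sigma_t^c(y)$, so $P_t(y;\lambda)\ge\Phi(-B)$. ∎

An *$h$-cell* is a cube of the dyadic partition of $C$ with side $h$.

**Lemma A.2.** *The following hold uniformly on $\mathcal R(B,\rho)$.*

*(a) $f(x)\ge f^*-Kc(x)_+$ for all $x\in C$.*

*(b) $r_t\le K(A_t(\lambda)+\lambda)$ for all $\lambda\ge0$.*

*(c) The set $\{|c|\le s\}$ meets at most $K(s+h)h^{-d}$ of the $h$-cells.*

*Proof.* By (F2), there is $r_0>0$ such that $\nabla c$ varies by at most $\rho/(2d)$ over distances at most $r_0$. Suppose $|c(x)|\le\rho$, and take $y$ from Definition 3.1. There is $s_0\in(0,\rho]$ such that, for $s\le s_0$, the point $x'=x+(2s/\rho)(y-x)$ lies in $C$ and satisfies

$$c(x')\le c(x)-s,\qquad |x'-x|\le Ks. \tag{2}$$

(a) If $0<c(x)\le s_0$, apply (2) with $s=c(x)$ and use that $f$ is Lipschitz. If $c(x)>s_0$, use $|f|\le B$.

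(b) Let $\lambda\le s_0$, and let $x^*$ be optimal. Either $c(x^*)\le-\lambda$, or (2) applies at $x^*$ with $s=\lambda$. In both cases some point has $c\le-\lambda$ and $f\le f^*+K\lambda$, and Lemma A.1 gives the claim. For $\lambda>s_0$, use $r_t\le2B$.

(c) Divide $C$ into a bounded number of cubes of diameter at most $r_0$. On any cube that meets $\{|c|\le\rho\}$, one partial derivative of $c$ has absolute value at least $\rho/(2d)$ throughout. Fubini's theorem gives $\operatorname{vol}\{|c|\le s\}\le Ks$ for $s\le\rho$, and hence for all $s$. An $h$-cell meeting $\{|c|\le s\}$ lies in $\{|c|\le s+Kh\}$. Comparing volumes proves the claim. ∎

The next lemma uses the determinant method for greedy algorithms (DeVore et al., 2013; Wenzel et al., 2021) and the spectral splitting used for information gain (Vakili et al., 2021; see also Iwazaki, 2025). We need a version for thin sets that has no logarithmic loss.

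**Lemma A.3.** *Suppose that $H$ embeds continuously in $W^{\nu+d/2,2}(C)$. Let $m\in\{d-1,d\}$, $s\in(0,1]$ and $\Gamma\ge1$. Suppose that $E\subset C$ meets at most $\Gamma h^{-m}$ of the $h$-cells for each dyadic $h\in[s^{1/\nu},1]$. Then, for any sequence of samples,*

$$n:=\#\{t:x_{t+1}\in E,\ \sigma_t(x_{t+1})\ge s\}\le K\Gamma s^{-m/\nu}.$$

*Proof.* We use the Bramble–Hilbert lemma, which also holds for fractional orders (Dupont and Scott, 1980). With Sobolev embedding and scaling, it shows that on each $h$-cell an averaged Taylor polynomial of fixed degree approximates $g\in H$ uniformly within $K_0h^\nu\|g\|$. We may take $K_0\ge1$. The coefficients of this polynomial are bounded linear functionals of $g$. So the vectors $k(\cdot,x)$, for $x$ in the cell, lie within $K_0h^\nu$ of a subspace of bounded dimension.

Let $J$ be the least integer with $K_02^{-J\nu}\le s/2$. Since $2^{-J}\ge s^{1/\nu}/K$, the covering hypothesis extends down to $h=2^{-J}$ at the cost of a constant. Thus, for $0\le j\le J$, all $k(\cdot,x)$ with $x\in E$ lie within $K_02^{-j\nu}$ of a subspace of dimension at most $N_j=\lceil K\Gamma\rceil2^{jm}$.

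It suffices to treat finite sequences. Let $\mathbf G$ be the Gram matrix of the $n$ counted points, with eigenvalues $\ell_1\ge\ell_2\ge\cdots$. Then

$$\sum_i\ell_i=n,\qquad\sum_{i>N_j}\ell_i\le nK_0^22^{-2j\nu}. \tag{3}$$

The determinant of $\mathbf G$ is a product of conditional variances, each at least $s^2$. Minkowski's determinant inequality therefore gives
$$n\log2\le\sum_i\log(1+\ell_i/s^2).$$

By (3), the terms with $i>N_J$ contribute at most $n/4$. On each block $N_{j-1}<i\le N_j$, with $N_{-1}=0$, use (3) and the concavity of the logarithm. With $u=n/N_J$, this yields

$$\big(\log2-\tfrac14\big)u\le\sum_{p=0}^J2^{-pm}\log\big(1+u\,2^{pm+2\nu(p+1)}\big)\le K\big(1+\log(1+u)\big).$$

Hence $u\le K$, and $n\le KN_J\le K\Gamma s^{-m/\nu}$. ∎

## B Proofs for nonconvergence without a margin

### B.1 Confinement to a facet

Let $\pi$ be the orthogonal projection onto $F$, and put $w(x)=x^{(d)}\omega(x)/\min_C\omega$. Then $w\in H_c$, $w=0$ on $F$, and $w(x)\ge x^{(d)}$.

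**Lemma B.1.** *For all $K_0,a>0$ there is $M>0$ with the following property. Suppose that, at some step $t$ and for some $\lambda\ge0$:*

1. *$EI_t$ is bounded by $K_0$ and is $K_0$-Lipschitz;*
2. *$\|(I-\Pi_t)Mw\|\le1$, and the observed constraint values agree with $Mw+g$, where $\|g\|\le1$ and $g\ge0$ on $F$.*

*Then*

$$|\mu_t^c-g|\le2\sigma_t^c\quad\text{on }F. \tag{4}$$

*If in addition $A_t(\lambda)\ge a$, every maximizer of $\alpha_t(\cdot\,;\lambda)$ lies in $F$.*

*Proof.* Write $\mu=\mu_t^c$ and $\sigma=\sigma_t^c$. We have $\|(I-\Pi_t)(Mw+g)\|\le2$, so (F1) gives (4). Also, $\mu-Mw=\Pi_tg-(I-\Pi_t)Mw$ has norm at most $2$. Hence

$$\mu(x)\ge\mu(\pi x)+(M-2L)x^{(d)}. \tag{5}$$

Choose $Z\ge2$ with $\Phi(-Z)\le a/K_0$, and set

$$D=\frac{2K_0}{a\,\phi(Z+1)},\qquad M=4L+(Z+2)(L+D).$$

Suppose that a maximizer $x$ has height $y>0$. It is unsampled, so $z=(\mu(x)+\lambda)/\sigma(x)$ is defined. Since $\alpha_t(x;\lambda)\ge a$, we have $z\le Z$ and $EI_t(x)\ge a$. By (4), (5) and the Lipschitz bound on $\sigma$,

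$$z\sigma(x)\ge-2\sigma(x)+(M-4L)y.$$

Thus $z\ge-2$ and $(M-4L)y\le Z+2$. The second inequality implies $Dy\le1$. Using (5) again,

$$\mu(\pi x)+\lambda\le z\sigma(\pi x)+ZLy-(M-2L)y\le(z-Dy)\,\sigma(\pi x).$$

It follows, also when $\sigma(\pi x)=0$, that
$$P_t(\pi x;\lambda)\ge\Phi(-z+Dy)\ge P_t(x;\lambda)+\phi(Z+1)Dy.$$
Therefore

$$\alpha_t(\pi x;\lambda)\ge P_t(\pi x;\lambda)EI_t(x)-K_0y\ge\alpha_t(x;\lambda)+K_0y,$$

which contradicts the maximality of $x$. ∎

### B.2 Proof of Theorem 3.2

Write $s_i=x^{(i)}-\frac12$. Let $\Theta=[\zeta/2,\zeta]$, where $\zeta\le1/2$ is chosen below. For $\theta\in\Theta$, define

$$\begin{aligned}
d=2:&\quad G_\theta=s_1^2(s_1^2-\theta^2)^2, &&y_\theta^\pm=x_1\pm\theta e_1,\\
d\ge3:&\quad G_\theta=(s_2-\theta s_1)^2+\textstyle\sum_{i=3}^{d-1}s_i^2, &&y_\theta^\pm=x_1\pm\theta(e_1+\theta e_2).
\end{aligned}$$

The polynomial $G_\theta\ge0$ vanishes at $x_1$ and at $y_\theta^\pm$. Each point of $F\setminus\{x_1\}$ is a zero of $G_\theta$ for at most one $\theta$.

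**Step 1: bounds on the objective.** Let $\overline{EI}_t$ denote EI with incumbent $f(x_1)$. We claim that there are $\zeta,\Delta,K_0,a_0>0$ with the following property. For every $\theta\in\Theta$ and every sequential sampling rule, with probability at least $1-\delta/4$, all $\overline{EI}_t$ are bounded by $K_0$ and $K_0$-Lipschitz, and

$$\min_\pm f(y_\theta^\pm)\le f(x_1)-\Delta,\qquad \inf_t\max_\pm\overline{EI}_t(y_\theta^\pm)\ge a_0. \tag{6}$$

For $f\in H_f$, this follows from (F2), Lemma A.1 and the expansion $f(y_\theta^\pm)=f(x_1)\pm\theta\,\partial_1f(x_1)+o(\theta)$.

Now let $f$ be a GP sample. Since $\nu_f>1$, its paths are almost surely $C^1$, and $\mathbb E\|f\|_{C^1}<\infty$ by Fernique's theorem. Also, $\partial_1f(x_1)\ne0$ almost surely. So the first inequality in (6) holds for all $\theta\in\Theta$ with probability arbitrarily close to one, if $\zeta$ and then $\Delta$ are small.

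Let $\mathcal F_t$ be generated by the first $t$ observations and by all randomness of the construction that is independent of $f$. The supremum and the Lipschitz constant of $\mu_t^f=\mathbb E[f\mid\mathcal F_t]$ are at most $\mathbb E[\|f\|_{C^1}\mid\mathcal F_t]$. Doob's maximal inequality then provides $K_0$.

Finally, put $W=\sum_\pm(f(x_1)-f(y_\theta^\pm))_+$, so that $\sum_\pm\overline{EI}_t(y_\theta^\pm)=\mathbb E[W\mid\mathcal F_t]$. Let $\tau$ be the first time this martingale is below $2a_0$. Then

$$\mathbb P\{\tau<\infty,\ W\ge\Delta\}\le\Delta^{-1}\mathbb E[W\mathbf 1_{\tau<\infty}]\le2a_0/\Delta.$$

Taking $a_0$ small proves the claim.

**Step 2: the initial design.** Take $M$ from Lemma B.1 with $a=a_0\Phi(-2)$. By (F1), there is $n_0$ such that, for $T_0\ge n_0$, we have $\|(I-\Pi_{T_0})Mw\|\le1$ with probability at least $1-\delta/4$. Fix such a $T_0$.

Choose $q\in(0,1/4)$ and $\Lambda<\infty$ so that, with probability at least $1-\delta/4$:

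- the points $x_2,\dots,x_{T_0}$ have height at least $2q$;
- any values in $[-1,1]$ at these points are interpolated by a function in $H_c$ that vanishes on $F$ and has norm at most $\Lambda$.

Such a $\Lambda$ exists because polynomial multiples of $w$ interpolate any data at distinct points off $F$.

**Step 3: a random constraint.** Put $R(x)=x^{(d)}(x^{(d)}-q)$. By the Weierstrass theorem, there is a polynomial $p$, positive on $C$, such that $|Rp\omega-Mw|\le1/(4\Lambda)$ at all heights at least $2q$.

Let $\xi(x)=\sum_\beta v_\beta N_\beta x^\beta$, where $\beta$ runs over all multi-indices and the $N_\beta$ are independent standard normal variables. Choose the weights $0<v_\beta\le1/|\beta|!$ so small that
$$\sum_\beta v_\beta\max_{|\gamma|\le6}\|x^{\beta+\gamma}\omega\|<\infty.$$
Let $\theta$ be uniform on $\Theta$, with $\theta$, $\xi$, $f$ and the design independent. Define

$$c=(R+\varepsilon G_\theta)(p+\varepsilon\xi)\,\omega.$$

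Almost surely, $c$ is analytic and belongs to $H_c$. Take $\varepsilon>0$ so small that $\varepsilon G_\theta<q^2/4$ on $C$ for all $\theta$, and that the following hold with probability at least $1-\delta/4$:

$$\begin{gathered}p+\varepsilon\xi>0\text{ on }C,\qquad\|\varepsilon G_\theta(p+\varepsilon\xi)\omega\|\le\tfrac12,\\ |R(p+\varepsilon\xi)\omega-Mw|\le\tfrac1{2\Lambda}\quad\text{at heights at least }2q.\end{gathered} \tag{7}$$

Under (7), the feasible set is $\{x\in C:R+\varepsilon G_\theta\le0\}$, which is convex for $d\ge3$. No zero of $c$ has height $q/2$. At each zero, the vertical direction toward height $q/2$ is a strict descent direction. Thus $c$ is regular.

Suppose that (7) and the events of Step 2 hold. Let $e$ vanish on $F$ and interpolate $R(p+\varepsilon\xi)\omega-Mw$ at $x_2,\dots,x_{T_0}$, with $\|e\|\le1/2$. Then $g=\varepsilon G_\theta(p+\varepsilon\xi)\omega+e$ satisfies

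$$\|g\|\le1,\qquad g\ge0\text{ on }F,\qquad c=Mw+g\text{ on }F\cup\{x_1,\dots,x_{T_0}\}. \tag{8}$$

**Step 4: the zeros on $F$ are not hit.** Condition on $f$ and the initial design. Then $x_{t+1}$ is a measurable function of $Y_t=(c(x_2),\dots,c(x_t))$. Let $E_t$ be the event that $R+\varepsilon G_\theta$ is nonzero at $x_2,\dots,x_t$.

The values of $\xi$ at distinct points have a nonsingular covariance matrix, because polynomials interpolate arbitrary data. So, given $\theta$ and the earlier observations, an observation at a new point with $R+\varepsilon G_\theta\ne0$ is a nondegenerate Gaussian variable. Hence the law of $(\theta,Y_t)$, restricted to $E_t$, is absolutely continuous.

Since $x_{t+1}\ne x_1$, each value of $Y_t$ admits at most one $\theta$ with $x_{t+1}\in F$ and $G_\theta(x_{t+1})=0$. By Fubini's theorem,

$$\mathbb P\big(E_t\cap\{x_{t+1}\in F,\ G_\theta(x_{t+1})=0\}\big)=0\quad\text{for all }t\ge T_0. \tag{9}$$

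**Step 5: induction.** Work on the intersection of the four events of Steps 1–3, outside the null events (9). This event has probability at least $1-\delta$. On it, $x_2,\dots,x_{T_0}$ are infeasible.

Suppose that $x_{T_0+1},\dots,x_t$ are infeasible and lie in $F$. Then $f_t^+=f(x_1)$, and by (8) the two hypotheses of Lemma B.1 hold. Since $g(y_\theta^\pm)=0$, (4) and (6) give $A_t(0)\ge a$. So $x_{t+1}\in F$, and (9) gives $c(x_{t+1})>0$.

By induction, every sample after $x_1$ is infeasible. The points $y_\theta^\pm$ are feasible, so $r_t\ge\Delta$ for all $t$. By Fubini's theorem, some fixed pair $(\theta,\xi)$ satisfying (7) gives this conclusion with probability at least $1-\delta$. ∎

### B.3 Proof of Theorem 3.3

Translate the domain so that $C=[-\frac12,\frac12]^d$. In this proof, $\pi$ is the projection onto $\{x^{(d)}=0\}$. Since $n$ is even, the design avoids this hyperplane. Set

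$$f=-k_f(\cdot,e_1/10),\qquad u_0=|x|^2\,(|x|^2-0.09)\,(|x|^2-0.16)\,\omega,$$

and let $S=\{0.3\le|x|\le0.4\}$. Then $\nabla f(0)\ne0$ and $\Delta:=\min_Sf-f(0)>0$.

Choose an open neighborhood $U$ of $S$ and a closed ball $V$ about $0$, with disjoint closures in the interior of $C$. Choose them so that, for some $m>0$,

$$f\ge\min_Sf-\Delta/8\ \text{ on }U,\qquad f\le f(0)+\Delta/8\ \text{ and }\ \nabla^2u_0\succeq3mI\ \text{ on }V.$$

**Step 1: the initial model.** Let $\Pi$ be the projection in $H_c$ for the design, and put

$$u_n=\Pi u_0-\frac{(\Pi u_0)(0)}{(\Pi\omega)(0)}\,\Pi\omega.$$

This function is even in every coordinate and vanishes at $0$. By (F1) and (F2), $u_n\to u_0$ in $C^2$. So, for large $n$:

- $\nabla^2u_n\succeq2mI$ on $V$;
- $u_n$ is bounded below by a positive constant off $U\cup V$;
- $\nabla u_n\ne0$ at the zeros of $u_n$ in $\overline U$.

The value $f^+=\min\{f(x_i):i\le T_0,\ u_n(x_i)\le0\}$ tends to $\min_Sf$. Moreover, $\mu_t^f\to f$ in $C^1$ and $\sigma_t^f\to0$, uniformly over all sample sets that contain the design.

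Regard EI as a function of the gap $v=f^+-\mu_t^f$ and the variance $(\sigma_t^f)^2$. Its partial derivatives are $\Phi(v/\sigma_t^f)$ and $\phi(v/\sigma_t^f)/(2\sigma_t^f)$. They tend to $1$ and $0$, uniformly for $v\ge3\Delta/4$. Hence, for large $n$ and as long as the incumbent is $f^+$,

$$EI_t\le\Delta/4\text{ on }U,\qquad EI_t\ge f^+-\mu_t^f\ge3\Delta/4\text{ on }V,\qquad\nabla EI_t(0)\ne0. \tag{10}$$

Fix such an $n$, large enough also that $f^+>f(0)$.

**Step 2: the constraint.** Let $p$ be a polynomial in one variable that vanishes at the heights of the design and has $p(0)=1$. Put

$$u=Mu_n,\qquad c=u+M\gamma\,x^{(d)}p(x^{(d)})\,\omega,$$

where $\gamma>0$ is small and $M$ is chosen below.

For small $\gamma$, the function $c$ is positive off $U\cup V$ and has nonzero gradient at its zeros in $\overline U$. On $V$ it is convex, with $c(0)=0$ and $\nabla c(0)\ne0$. It therefore takes negative values in $V$, so its gradient is nonzero at its zeros there too. This proves the first assertion. Note that $c=u$ on the design and on $\{x^{(d)}=0\}$.

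**Step 3: induction.** Suppose that all samples after the design lie in $V\setminus\{0\}$ and have height zero. They are infeasible, so (10) holds. Since $u$ is in the range of $\Pi$, we have $\mu_t^c=u$. Write $\sigma=\sigma_t^c$. The constants $K$ and $Z$ below do not depend on $M$ or $t$.

The sample set and $f$ are symmetric in the last coordinate. So $\mu_t^f$, $(\sigma_t^f)^2$ and $\sigma^2$ are even in that coordinate, and they are bounded in $C^2$. For an unsampled $x\in V$ of height $y$, this and the Hessian bound on $u_n$ give

$$\begin{gathered}|EI_t(x)-EI_t(\pi x)|\le Ky^2,\qquad|\sigma(x)-\sigma(\pi x)|\le Ky^2/\sigma(x),\\ u(x)\ge u(\pi x)+Mmy^2.\end{gathered} \tag{11}$$

Let $x$ maximize $\alpha_t=\alpha_t(\cdot\,;0)$, and put $z=u(x)/\sigma(x)$. We have
$$\alpha_t(x)\ge\alpha_t(0)=EI_t(0)/2\ge3\Delta/8.$$
Hence $x\notin U$, and $z\le Z$ for a constant $Z>0$. It follows that $u(x)\le Z$, so $x\in V$ when $M$ is large. Also $x\ne0$, because $u(0)=0$ and $\nabla u(0)=0$ imply $\nabla\alpha_t(0)=\nabla EI_t(0)/2\ne0$.

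The inequality $\alpha_t(x)\ge\alpha_t(0)$ can be rewritten as

$$\big(\tfrac12-\Phi(-z)\big)EI_t(x)\le\tfrac12\big(EI_t(x)-EI_t(0)\big).$$

Since $0<z\le Z$ and $EI_t$ is Lipschitz, this gives $z\le K|x|$. Together with $Mm|x|^2\le u(x)=z\sigma(x)$, it yields $z\le K^2\sigma(x)/(Mm)\le\sigma(x)$ for large $M$. By (11),

$$0\le u(\pi x)\le z\sigma(\pi x)-(Mm-K)y^2.$$

Suppose that $y\ne0$ and $Mm>K$. Then $\sigma(\pi x)>0$ and $0\le u(\pi x)/\sigma(\pi x)\le z-(Mm-K)y^2$. Consequently,

$$\alpha_t(\pi x)\ge\alpha_t(x)+\Big[\tfrac34\Delta\,\phi(Z)(Mm-K)-K\Big]y^2.$$

For large $M$, this contradicts maximality. So $y=0$, which completes the induction. The origin is feasible, so $r_t=r_{T_0}\ge f^+-f(0)>0$. ∎

## C Proofs for the margin threshold and the optimal rates

In the upper bounds below, the smoothness of an SE kernel is replaced by any finite value greater than $1$, as (F2) allows.

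**Lemma C.1.** *Let $(f,c)\in\mathcal R(B,\rho)$ and $0<\lambda\le\varepsilon\le1$. In any run of Algorithm 1, the number of steps with $\lambda\le\lambda_t\le\varepsilon$ and $A_t(\lambda_t)\ge\varepsilon$ is at most*

$$K\big(\varepsilon^{-d/\nu_f}+\lambda^{-(d-1)/\nu_c}\big).$$

*Proof.* At such a step, write $x=x_{t+1}$, $a=A_t(\lambda_t)$ and $P=P_t(x;\lambda_t)$. Lemma A.2(b) gives $r_t\le K_1a$, with $K_1\ge1$.

By Lemma A.3 with $E=C$, at most $K\varepsilon^{-d/\nu_f}$ steps have $\sigma_t^f(x)\ge\varepsilon/(2B+2)$. At the remaining steps, Lemma A.1 gives

$$P\,I_t(x)\ge a/2. \tag{12}$$

*Feasible queries.* Here $r_t\ge I_t(x)\ge\varepsilon/2$, and
$$r_{t+1}=r_t-I_t(x)\le\Big(1-\frac1{2K_1}\Big)r_t.$$
The regret is nonincreasing and at most $2B$. So there are at most $K\log(2/\varepsilon)\le K\varepsilon^{-d/\nu_f}$ such steps.

*Infeasible queries.* Choose $j\ge0$ with $2^j\lambda\le c(x)+\lambda<2^{j+1}\lambda$. Since $a\ge\lambda$, Lemma A.2(a) gives $I_t(x)\le r_t+Kc(x)\le K2^ja$. By (12) and (F1),

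$$\frac{2^{-j}}K\le P\le\Phi\Big(B-\frac{2^j\lambda}{\sigma_t^c(x)}\Big).$$

The Gaussian tail bound then implies

$$\sigma_t^c(x)\ge s_j:=\frac{2^j\lambda}{K\sqrt{1+j}}.$$

Only indices with $s_j\le1$ can occur. For these, $h\ge s_j^{1/\nu_c}$ implies $h\ge s_j$. By Lemma A.2(c), the set $\{|c|\le2^{j+1}\lambda\}$ then meets at most $K\sqrt{1+j}\;h^{-(d-1)}$ of the $h$-cells. Lemma A.3 bounds the number of these infeasible queries by

$$\sum_{j\ge0}K\sqrt{1+j}\;s_j^{-(d-1)/\nu_c}\le K\lambda^{-(d-1)/\nu_c}.\qquad∎$$

### C.1 Proof of Theorem 3.6

**Statement 2 implies statement 1**, because every regular problem belongs to some class $\mathcal R(B,\rho)$.

**Statement 3 implies statement 2.** Under statement 3, all $\lambda_t$ are positive, and $\lambda_T^{-(d-1)/\nu_c}=o(T)$ along a subsequence. Fix $\varepsilon\in(0,1]$, and choose $t_1\ge T_0$ with $\lambda_{t_1}\le\varepsilon$. We can then choose $T$ so that $T-t_1$ exceeds the bound of Lemma C.1 with $\lambda=\lambda_T$.

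Some $t\in[t_1,T]$ must have $A_t(\lambda_t)<\varepsilon$. By Lemma A.2(b), $r_T\le r_t\le K\varepsilon$. Neither $T$ nor $K$ depends on the problem in $\mathcal R(B,\rho)$ or on the design of size $T_0$.

**Statement 1 implies statement 3.** Suppose that $\lambda_t\le Kt^{-\nu_c/(d-1)}$ for all $t$. We construct a failing problem with a resisting oracle, in the manner of Nemirovski and Yudin (1983).

Take any $f\in H_f$ that is not constant on $F$, and put $B=\|f\|$. Choose $x_1\in F$, $\Delta>0$ and a $(d-1)$-dimensional cube $F_0\subset F$ on which $f\le f(x_1)-\Delta$. Let $|F_0|$ be its $(d-1)$-dimensional measure.

For a small constant $\gamma$, balls of radius $\gamma t^{-1/(d-1)}$ about any $t$ samples cover less than half of $F_0$. By (F4), there is a constant $K_2$, independent of the samples, with the following property:

$$\text{every subset of }F_0\text{ of measure at least }|F_0|/2\text{ contains a point }y\text{ with }\lambda_t<K_2\,\sigma_t^c(y). \tag{13}$$

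Take $M$ from Lemma B.1 with
$$K_0=(B+1)(L+2),\qquad a=\Phi(-2-K_2)\,\Phi(-B)\,\Delta.$$
Complete $x_1$ to an initial design with points of positive height, so that $\|(I-\Pi_{T_0})Mw\|\le1$. Let $q\in(0,1)$ be less than all these heights.

Let $\chi$ be smooth on $[0,1]$, with $\chi(0)=-1$, with $\chi=1$ on $[q,1]$, and with exactly one zero, which is simple. The constraint $c_0=M\chi(x^{(d)})w$ is regular. It agrees with $Mw$ on $F$ and on the design. Choose $\varepsilon\in(0,1]$ so that $c_0+g$ is regular whenever $\|g\|\le\varepsilon$.

We build functions $g_t\ge0$, starting from $g_{T_0}=0$, with three properties:

- the first $t$ constraint observations are values of $c_0+g_t$;
- all samples other than $x_1$ are infeasible, and those after the design lie in $F$;
- $\|g_t\|\le\varepsilon$, and $g_t$ vanishes on at least half of $F_0$.

Suppose that these hold at time $t$. By (13), $g_t$ has a zero $y\in F_0$ with $\lambda_t<K_2\sigma_t^c(y)$. By (4), $P_t(y;\lambda_t)\ge\Phi(-2-K_2)$. By Lemma A.1, $EI_t(y)\ge\Phi(-B)\Delta$. Thus $A_t(\lambda_t)\ge a$, and Lemma B.1 gives $x_{t+1}\in F$.

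Obtain $g_{t+1}$ from $g_t$ by adding a positive multiple of a bump centered at $x_{t+1}$. Choose the support of the bump to avoid all earlier samples and to meet $F$ in measure at most $2^{-t-1}|F_0|$. Choose the multiple to have norm at most $2^{-t}\varepsilon$. Answer the query with $g_{t+1}(x_{t+1})>0$. Summing the bounds on measures and norms shows that the three properties persist.

The functions $g_t$ converge in $H_c$ to some $g$ with $\|g\|\le\varepsilon$. The constraint $c=c_0+g$ is regular and agrees with every answer given, so it produces exactly this run. It vanishes on at least half of $F_0$. Hence $r_t\ge\Delta$ for all $t$, and statement 1 fails. ∎

### C.2 Proof of Theorem 3.7

**(a)** Let $B$ bound both norms. Suppose that the margin remains at some $\lambda>0$ forever. Then every later query has $EI_t\ge\lambda$ and $P_t\ge\lambda/(2B+1)$.

By Lemma A.3, both posterior standard deviations at the queries tend to zero. An infeasible query has $P_t\le\Phi(B-\lambda/\sigma_t^c)$, so all late queries are feasible. By Lemma A.1, each of them lowers $f_t^+$ by at least $\lambda/2$, which is impossible. So the margin is halved infinitely often.

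Let $c(y)<0$. When a margin $\lambda\le-c(y)$ is halved, Lemma A.1 gives $f_t^+\le f(y)+\lambda/\Phi(-B)^2$. Letting $\lambda\to0$ proves (a).

**(b)** Apply Lemma C.1 with $\varepsilon=\lambda$ to each dyadic margin, and sum the geometric series. The number of steps with margin at least $\lambda$ is at most $K(\lambda^{-d/\nu_f}+\lambda^{-(d-1)/\nu_c})$. For $t=T_0+n$, this gives

$$\lambda_t\le K\big(n^{-\nu_f/d}+n^{-\nu_c/(d-1)}\big).$$

If $\lambda_t<1$, then $A_{t'}(2\lambda_t)<2\lambda_t$ at some $t'\le t$. Lemma A.2(b) gives $r_t\le r_{t'}\le K\lambda_t$. If $\lambda_t=1$, the same bound follows from $r_t\le2B$.

**(c)** We use the bump argument of Bull (2011) twice. Choose $\beta>0$ so that $\beta x^{(d)}$ and $c_0=\beta(\frac12-x^{(d)})$ have norm at most $B/2$ in $H_f$ and $H_c$, respectively. Let $\rho\le\beta/8$, and let $\beta'>0$ be a small constant. The algorithm is given the feasible point $(1,\dots,1)$.

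*First family.* Take $2t$ disjoint balls of radius $h\asymp t^{-1/d}$, with centers $y\in C$ of height at least $1/2$. For each center, set $c=c_0$ and $f=-\beta'h^{\nu_f}b_{y,h}$. A run that misses the ball about $y$ has regret $\beta'h^{\nu_f}$.

*Second family.* Take $2t$ disjoint balls of radius $h\asymp t^{-1/(d-1)}$, with centers $y\in C$ of height $1/2$. For each center, set $f=\beta x^{(d)}$ and $c=c_0-\beta'h^{\nu_c}b_{y,h}$.

Since $\nu_c>1$, a small $\beta'$ ensures that $\partial_dc\le-\beta/2$ and $|c-c_0|\le\beta/8$. So $c$ is $\rho$-regular, using the displacement $e_d/4$. The point $y-(\beta'/\beta)h^{\nu_c}e_d$ is feasible, while every feasible point outside the ball has $f\ge\beta/2$. A run that misses the ball has regret at least $\beta'h^{\nu_c}$.

By (F4), both families lie in $\mathcal R(B,\rho)$. Fix either family and the internal randomness of the algorithm. The run on the problem without a bump misses at least half of the balls, and placing the bump in a missed ball does not change the run. Averaging over the center and over the internal randomness gives lower bounds of order $t^{-\nu_f/d}$ and $t^{-\nu_c/(d-1)}$, respectively. The larger of the two is at least half their sum. ∎
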